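# Minimax Regret of Online Block-Coordinate Descent with a Known Separable Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online block-coordinate descent reads only $k$ of the $n$ partial derivatives of each loss. Its known worst-case regret bounds pay for this with a factor of at least $\sqrt{n/k}$, and they do not improve when a regularizer is added. We determine how much a regularizer can reduce this price. The losses are convex, $G$-Lipschitz and fixed in advance, and regret is measured in expectation.

For the regularizer $\lambda|x|_1$ with $0<\lambda\le G/2$ and comparators of Euclidean norm at most $X$, the minimax regret is, up to absolute constants,
$$GX\min\Big\{T,\ \sqrt{nT/k},\ \sqrt{(1+s/k)T}+(n/k)s^{1/4}\Big\},\qquad s=G^2/\lambda^2 .$$
Thus the dimension disappears from the leading term, with no sparsity or statistical assumption on the losses. No rule that chooses its blocks independently of the data achieves this. For $k=1$ and $T\ge\max\{n,2\}$, we also characterize the minimax regret for every separable convex regularizer with bounded domain or superlinear growth, up to factors of $\ln T$ and a constant rescaling of $G$.

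## 1 Introduction

When a model has very many variables and the data arrive one at a time, even one gradient per sample may be too expensive. Block-coordinate methods address this by reading and updating a few variables at each iteration. We study them for the problem
$$\min\ \sum_{t=1}^T F^t(x),\qquad F^t(x)=f^t(x)+\sum_{i=1}^n r_i(x_i),\tag{1}$$
where the convex functions $r_i$ are known and the convex losses $f^t$ satisfy $\|\nabla f^t\|\le G$. Let $k$ be the block size and put $m=n/k$.

The paper [S] draws blocks with fixed probabilities and takes a proximal step on the chosen block. For the $l_1$ regularizer, uniform probabilities and $x^1=0$, its Theorem 3 gives expected regret $O(mGX\sqrt T)$, where $X$ bounds the distance of the iterates from the optimum. Related $O(\sqrt T)$ bounds appear in [5, 6, 10]. The usual importance-weighted analysis gives the factor $\sqrt m$ in place of $m$ [3, Section 6.4]. For $k=1$, Acharya, Canonne, Mayekar and Tyagi [2, Theorem 7] proved that this factor is unavoidable for general Lipschitz losses, even with adaptive probabilities. None of these bounds benefits from the regularizer.

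In this paper, we show that the regularizer can change the answer. Let $r_i(z)=\lambda|z|$ with $0<\lambda\le G/2$, let the comparator have norm at most $X$, and put $s=G^2/\lambda^2$. Theorem 3 below determines the minimax regret for all $n$, $k$ and $T$. When $k\le s\le n$, it has four regimes.

| Horizon | Minimax regret divided by $GX$, up to constants |
|---|---|
| $T\le m$ | $T$ |
| $m\le T\le m\sqrt s$ | $\sqrt{mT}$ |
| $m\sqrt s\le T\le mn/\sqrt s$ | $ms^{1/4}$ |
| $mn/\sqrt s\le T$ | $\sqrt{sT/k}$ |

The regret stays on a plateau and then grows as if the dimension were $s$. In contrast, fixed probabilities, the cyclic rule and all other data-independent rules have worst-case regret at least of order $GX\min\{T,\sqrt{mT}\}$. If $s\ge n$, no method improves on that order.

Theorem 4 treats general $r_i$ with superlinear growth, for $k=1$ and $T\ge\max\{n,2\}$. Up to logarithms and a rescaling of $G$, the minimax regret is $G^2$ times the largest total curvature that the conjugates of the $r_i$ have at a single point of the ball of radius $G$.

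Several ingredients have precedents. Our algorithms are importance-weighted forms of Xiao's regularized dual averaging [11], and the second smooths its potential as in [1]. Steinhardt, Wager and Liang [9] observed that inactive coordinates can be omitted from the variance term of such methods. Sampling the current support more often was proposed as a heuristic in [8] and analyzed for smooth, strongly convex batch problems in [4]. Probabilities that adapt to gradient sizes are studied in [7], and [2, Section 5] gives a stochastic quadratic problem with structured sparsity where adaptivity helps. Our testing argument is a form of Assouad's method, as in [2]. To our knowledge, the two minimax characterizations are new.

Section 2 fixes the model. Sections 3 and 4 give the algorithms and their regret bounds. Section 5 proves the lower bounds, and Section 6 concludes.

We write $\|x\|$ and $|x|_1$ for the $l_2$ and $l_1$ norms, and $[z]_+=\max\{z,0\}$. The symbols $O$, $\gtrsim$ and $\asymp$ hide absolute constants only.

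## 2 Preliminaries

### 2.1 Block-Coordinate Methods and Regret

Each $r_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, proper and convex. A sequence $f^1,\dots,f^T$ is *$G$-admissible* if it is fixed before the run and each $f^t$ is convex and differentiable with $\|\nabla f^t\|\le G$ on $\mathbb R^n$.

Let $1\le k\le n$. At iteration $t$, a *$k$-method* chooses a point $x^t$ and a block $I_t$ with $|I_t|\le k$. It then reads the components $g_i^t$, $i\in I_t$, of $g^t=\nabla f^t(x^t)$. It may use random numbers, earlier answers, the $r_i$ and the parameters $G,X,T$. It has no other access to the losses. It is *nonadaptive* if its blocks are generated without using the answers. Its regret against $u$ is
$$R(T,u)=\sum_{t=1}^T\{F^t(x^t)-F^t(u)\}.$$
Our algorithms change only the components in $I_t$, as in [S]. Our lower bounds allow arbitrary changes.

### 2.2 Importance Weights

In both algorithms, $x^t$ is determined by $I_1,\dots,I_{t-1}$. Given these blocks, coordinate $i$ is read with probability $p_i^t\ge q_i$, where $q_i>0$ is deterministic. Define
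$$\xi_i^t=\frac{\mathbf 1\{i\in I_t\}}{p_i^t},\qquad W_i^t=\sum_{\tau<t}\xi_i^\tau,\qquad S_i^t=\sum_{\tau<t}\xi_i^\tau g_i^\tau,\qquad A_i^t=\sum_{\tau<t}\xi_i^\tau(g_i^\tau)^2 .$$
The Cauchy–Schwarz inequality gives
$$(S_i^t)^2\le A_i^tW_i^t.\tag{2}$$
The first two conditional moments of $\xi_i^t$ are $1$ and $1/p_i^t$. By convexity of $f^t$, every fixed $u$ with finite $r_i(u_i)$ therefore satisfies
$$E[R(T,u)]\le E\sum_i\Big\{\sum_{t=1}^T\xi_i^t\big(g_i^tx_i^t+r_i(x_i^t)\big)-S_i^{T+1}u_i-Tr_i(u_i)\Big\}.\tag{3}$$

We need two standard estimates.

**Lemma 1.** *(a) Let $L_i=\max_{0\le t\le T}(t/2-W_i^{t+1})$. Then $P(L_i\ge y)\le e^{-q_iy}$ for $y\ge0$, and $E[L_i]\le1/q_i$.*

*(b) Let $Y$ be a sum of at most $t$ adapted variables in $[0,b]$, each with conditional mean at most $a$. Then $E[Y]\le at$ and $E[Y^2]\le a^2t^2+abt$.*

*Proof.* Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the conditional mean of $e^{-q_i\xi_i^t}$ is at most $1-q_i/2\le e^{-q_i/2}$. Hence $\exp(q_i(t/2-W_i^{t+1}))$ is a nonnegative supermartingale starting at 1, and Ville's inequality gives (a). For (b), each square in the expansion of $Y^2$ has mean at most $ab$, and each mixed product has mean at most $a^2$. □

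## 3 The $l_1$ Regularizer

Let $r_i(z)=\lambda|z|$ with $0<\lambda\le G$, and put
$$Q=\min\{mT,\ (1+s/k)T+m^2\sqrt s\}.$$

### 3.1 Algorithm

Each coordinate has a clock $C_i^t$ that estimates the elapsed time. Half of the sampling effort goes to the coordinates whose estimated average gradient exceeds $\lambda/2$ in absolute value.

**Algorithm 1**

*Input:* a stepsize $\gamma>0$. Set $x^1=S^1=0$ and $C_i^1=m$. For $t=1,\dots,T$:

1. Let $H_t=\{i:|S_i^t|>\lambda C_i^t/2\}$ and $N_t=|H_t|$.
2. With probability $1/2$, let $I_t$ be a uniform $k$-subset of $\{1,\dots,n\}$. Otherwise let it be a uniform subset of $H_t$ of size $\min\{k,N_t\}$.
3. Leave the coordinates outside $I_t$ unchanged. For $i\in I_t$, set
$$S_i^{t+1}=S_i^t+g_i^t/p_i^t,\qquad C_i^{t+1}=\max\{C_i^t+1/p_i^t,\ t/2\},$$
$$x_i^{t+1}=-\gamma\,\mathrm{sgn}(S_i^{t+1})\big[|S_i^{t+1}|-\lambda C_i^{t+1}\big]_+ .$$

Here $p_i^t=q_i=1/(2m)$ outside $H_t$, and $p_i^t=q_i+\frac12\min\{1,k/N_t\}$ on $H_t$. The set $H_t$ contains the support of $x^t$ and changes only within $I_t$. If it is stored as an indexed array, an iteration takes $O(k)$ operations besides the $k$ partial derivatives.

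### 3.2 Regret Analysis

By rescaling the variables and the objective, we assume $G=X=1$ until Theorem 1. Then $s=\lambda^{-2}$. We first show that $H_t$ is small at every iteration, whatever the losses are.

**Lemma 2.** *For every $t$, we have $E[N_t^2]\le(36s)^2$.*

*Proof.* Put $A^t=\sum_iA_i^t$. Its increments lie in $[0,2m]$ and have conditional mean at most 1. Lemma 1(b) gives $E[(A^t)^2]\le(t+m)^2$. By (2) and $W_i^t\le C_i^t$,
$$C_i^t<4sA_i^t\qquad(i\in H_t).\tag{4}$$

Let $t'=\lceil t/2\rceil$. Write $N_t=N'+N''$, where $N'$ counts the members of $H_t$ that were read in iterations $t',\dots,t-1$. These have $C_i^t\ge\max\{m,t/4\}\ge(t+m)/5$. By (4), $N'\le20sA^t/(t+m)$, so $E[(N')^2]\le(20s)^2$.

The remaining members already belonged to $H_{t'}$, and (4) gives $N_{t'}\le4sA^{t'}/m$. Given the history before iteration $t'$, each coordinate stays unread in iterations $t',\dots,t-1$ with probability at most $(1-\frac1{2m})^{t-t'}\le e^{-(t-1)/(4m)}$. Since $(N'')^2\le N_{t'}N''$,
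$$E[(N'')^2]\le16s^2(1+t/m)^2e^{1/4}e^{-t/(4m)}\le(16s)^2.$$
The last step uses $\max_{y\ge0}(1+y)^2e^{-y/4}=64e^{-7/4}$. Minkowski's inequality completes the proof. □

The coordinates outside $H_t$ are read rarely, so their estimates are noisy. The next proof shows that this noise is free after $8m\sqrt s$ iterations.

**Proposition 1.** *If $\|u\|\le1$, then $E[R(T,u)]\le3m+\frac1{2\gamma}+2700\gamma Q$.*

*Proof.* If $\lambda|u|_1>1$, then $F^t(u)\ge F^t(0)$ for all $t$, and we replace $u$ by 0. So assume $\lambda|u|_1\le1$. For $C\ge0$, define
$$\Phi(S,C)=\max_z\Big\{-Sz-C\lambda|z|-\frac{z^2}{2\gamma}\Big\}=\frac\gamma2\big([S-\lambda C]_+^2+[-S-\lambda C]_+^2\big).$$
Let $\Phi_i^t=\Phi(S_i^t,C_i^t)$ and $t_0=8m/\lambda$. We claim that
$$\xi_i^t(g_i^tx_i^t+\lambda|x_i^t|)\le\Phi_i^t-\Phi_i^{t+1}+\gamma(\xi_i^t)^2e_i^t,\tag{5}$$
where $e_i^t=(g_i^t)^2+\lambda^2$ on $H_t$ and $e_i^t=(g_i^t)^2\mathbf 1\{t<t_0\}$ outside $H_t$.

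This is trivial for $i\notin I_t$. Let $i\in I_t$, drop the indices, and note that $\Phi$ is nonincreasing in $C$. If $x<0$, then $i\in H_t$ and $S-\lambda C=|x|/\gamma$, so
$$\Phi_i^{t+1}\le\frac\gamma2\Big(\frac{|x|}\gamma+\frac{g-\lambda}p\Big)^2+\frac{\gamma(g+\lambda)^2}{2p^2}=\Phi_i^t-\frac{gx+\lambda|x|}p+\frac{\gamma(g^2+\lambda^2)}{p^2}.$$
The case $x>0$ is symmetric. If $x=0$, then $\Phi_i^t=0$ and $\Phi_i^{t+1}\le\gamma g^2/(2p^2)$. If moreover $i\notin H_t$ and $t\ge t_0$, then
$$|S_i^{t+1}|\le\lambda C_i^t/2+2m\le\lambda C_i^{t+1}/2+\lambda t/4\le\lambda C_i^{t+1},$$
so $\Phi_i^{t+1}=0$. This proves (5).

Induction on $t$ gives $C_i^t\le W_i^t+\max\{m,L_i\}$. Hence $E[C_i^{T+1}]\le T+3m$ by Lemma 1(a). Now sum (5), using $\Phi_i^1=0$ and
$$-\Phi_i^{T+1}\le S_i^{T+1}u_i+C_i^{T+1}\lambda|u_i|+u_i^2/(2\gamma).$$
By (3), we obtain
$$E[R(T,u)]\le3m+\frac1{2\gamma}+\gamma\sum_tE\sum_i\frac{e_i^t}{p_i^t}.$$

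We have $1/p_i^t\le2m$ for all $i$, and $1/p_i^t\le2(1+N_t/k)$ on $H_t$. Therefore
$$\sum_i\frac{e_i^t}{p_i^t}\le\min\Big\{2m\Big(1+\frac{N_t}s\Big),\ 2m\mathbf 1\{t<t_0\}+2\Big(1+\frac{N_t}k\Big)\Big(1+\frac{N_t}s\Big)\Big\}.$$
By Lemma 2 and the Cauchy–Schwarz inequality, the expected sum over $t$ is at most
$$\min\{74mT,\ 16m^2\sqrt s+74(1+36s/k)T\}\le2700Q.\qquad\square$$

For $T\ge m$ we have $m\le\sqrt Q$. Undoing the rescaling gives the following result.

**Theorem 1.** *Let $0<\lambda\le G$, $T\ge m$ and $\gamma=X/(G\sqrt Q)$. For every $G$-admissible sequence and every $\|u\|\le X$, Algorithm 1 satisfies $E[R(T,u)]=O(GX\sqrt Q)$.* □

## 4 General Separable Regularizers

In this section $k=1$ and the comparator is unrestricted, as in [S].

**Assumption 1.** *We have $T\ge\max\{n,2\}$, and $r_i(z)/|z|\to\infty$ as $|z|\to\infty$ for each $i$.*

The growth condition holds whenever $r_i$ has a bounded domain. Define
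$$Z_i(\theta)=\operatorname*{argmin}_z\{\theta z+r_i(z)\}.$$
Under Assumption 1, this is a nonempty compact interval, nonincreasing in $\theta$. For $|\theta|\le G$, let $\omega_i(\theta,\Delta)$ be the diameter of the union of the sets $Z_i(\theta')$ with $|\theta'-\theta|\le\Delta$ and $|\theta'|\le G$. Put
$$\kappa_i(\theta)=\sup_{\Delta\ge G/\sqrt T}\frac{\omega_i(\theta,\Delta)}\Delta,\qquad\Lambda(T,G)=G^2\sup_{\theta\in\mathbb R^n,\ \|\theta\|\le G}\ \sum_i\kappa_i(\theta_i).\tag{6}$$
Thus $\kappa_i(\theta)$ measures the largest average curvature of the conjugate of $r_i$ around $-\theta$, over scales of at least $G/\sqrt T$.

### 4.1 Algorithm

Divide the objective by $G$, so that $G=1$, and normalize $\min r_i=0$. Write $\delta=T^{-1/2}$, $\Lambda=\Lambda(T,1)$ and $K(\theta)=\sum_i\kappa_i(\theta_i)$.

Select $z_i(\theta)\in Z_i(\theta)$ for $|\theta|\le1$, with $z_i(1)=\min Z_i(1)$ and $z_i(-1)=\max Z_i(-1)$. Extend $z_i$ to $\mathbb R$ by these end values. Let
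$$D_i=[z_i(1),z_i(-1)],\qquad\tilde z_i(\theta)=\frac1{2\delta}\int_{-\delta}^{\delta}z_i(\theta+y)\,dy.$$

A minimizer $u$ of (1) exists, and its optimality condition is
$$u_i\in Z_i(\vartheta_i)\subseteq D_i,\qquad\text{where }\vartheta=\frac1T\sum_t\nabla f^t(u)\text{ and }\|\vartheta\|\le1.\tag{7}$$
If $D_i$ is a single point, we fix $x_i$ there and ignore coordinate $i$, since it contributes nothing to the linearized regret. The other coordinates have $\kappa_i>0$.

**Algorithm 2**

Set $q_i=\kappa_i(0)/(2K(0))$ and $C_i^1=(2+3\ln T)/q_i$. For $t=1,\dots,T$:

1. Let $C_i^t=C_i^1+W_i^t$, $\theta_i^t=S_i^t/C_i^t$ and $x_i^t=\tilde z_i(\theta_i^t)$.
2. Read one coordinate, choosing $i$ with probability $p_i^t=q_i+\kappa_i(\theta_i^t)/(2K(\theta^t))$.

Note that $|\theta_i^t|\le1$, and that only the component of $x^t$ just read changes.

### 4.2 Regret Analysis

Let $\phi_i(\theta)=\max_{z\in D_i}\{-\theta z-r_i(z)\}$. The maximum is attained at $z_i(\theta)$ for every real $\theta$. Let $\tilde\phi_i(\theta)$ be the average of $\phi_i$ over $[\theta-\delta,\theta+\delta]$. Then $\tilde\phi_i\ge\phi_i$ by convexity, and $\tilde\phi_i'=-\tilde z_i$.

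**Lemma 3.** *For $|\theta|\le1$ and $h\in\mathbb R$,*
$$\tilde\phi_i(\theta+h)\le\tilde\phi_i(\theta)-h\tilde z_i(\theta)+\kappa_i(\theta)h^2,\tag{8}$$
$$\tilde\phi_i(\theta)+\theta\tilde z_i(\theta)+r_i(\tilde z_i(\theta))\le\kappa_i(\theta)\delta^2.\tag{9}$$
*Moreover, $K(\theta)\le\min\{n,\,1+2\|\theta\|^2\}\Lambda$ for $\theta\in[-1,1]^n$.*

*Proof.* Drop the index $i$. For $\Delta\ge\delta$, the oscillation of $z$ on $[\theta-\Delta,\theta+\Delta]$ is at most $\kappa(\theta)\Delta$. For $|h|\ge\delta$, the choice $\Delta=2|h|$ gives $|\tilde z(\theta+h)-\tilde z(\theta)|\le2\kappa(\theta)|h|$. For $|h|<\delta$, the same bound follows with $\Delta=2\delta$ from
$$\tilde z(\theta+h)-\tilde z(\theta)=\frac1{2\delta}\int_0^h\{z(\theta+\delta+y)-z(\theta-\delta+y)\}\,dy.$$
Integration gives (8).

By Jensen's inequality for $r$, the left side of (9) is at most
$$-\frac1{2\delta}\int_{-\delta}^\delta y\{z(\theta+y)-z(\theta)\}\,dy\le\kappa(\theta)\delta^2.$$

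For the last claim, start from singletons and repeatedly merge two groups of coordinates that each have $\sum\theta_i^2\le1/2$. This leaves at most $\min\{n,1+2\|\theta\|^2\}$ groups, each with $\sum\theta_i^2\le1$. Each group contributes at most $\Lambda$ to $K(\theta)$. □

**Theorem 2.** *Under Assumption 1, for every $G$-admissible sequence and every minimizer $u$ of (1), Algorithm 2 satisfies $E[R(T,u)]=O(\Lambda(T,G)\ln T)$.*

*Proof.* Let $\Phi_i^t=C_i^t\tilde\phi_i(\theta_i^t)$. Since $\theta_i^{t+1}-\theta_i^t=\xi_i^t(g_i^t-\theta_i^t)/C_i^{t+1}$, inequalities (8) and (9) give
$$\xi_i^t\big(g_i^tx_i^t+r_i(x_i^t)\big)\le\Phi_i^t-\Phi_i^{t+1}+\kappa_i(\theta_i^t)\Big\{\xi_i^t\delta^2+\frac{(\xi_i^t)^2(g_i^t-\theta_i^t)^2}{C_i^t}\Big\}.$$
By (7), $-\Phi_i^{T+1}\le S_i^{T+1}u_i+C_i^{T+1}r_i(u_i)$. Also $E[C_i^{T+1}]=C_i^1+T$ and $\kappa_i(\theta_i^t)/p_i^t\le2K(\theta^t)$. Hence (3) yields
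$$E[R(T,u)]\le\sum_iC_i^1\{\tilde\phi_i(0)+r_i(u_i)\}+\sum_tE[e_t],\tag{10}$$
where
$$e_t=K(\theta^t)\Big\{\frac1T+2\sum_i\frac{(g_i^t-\theta_i^t)^2}{C_i^t}\Big\}.$$

By (9), $\tilde\phi_i(0)\le\kappa_i(0)\delta^2$. By (7),
$$r_i(u_i)\le|\vartheta_i|\,|u_i-z_i(0)|\le\kappa_i(0)(\vartheta_i^2+\delta^2).$$
Since $n\delta^2\le1$, the first sum in (10) is at most $6(2+3\ln T)\Lambda$.

For the second sum, let $\mathcal E$ be the event that $L_i<3\ln T/q_i$ for all $i$. By Lemma 1(a), it fails with probability at most $T^{-2}$. We always have $e_t\le3n\Lambda$, because $C_i^t\ge2/q_i$ and $\sum_iq_i=1/2$. So the failure of $\mathcal E$ contributes at most $3\Lambda$ in total.

On $\mathcal E$ we have $C_i^t\ge t/2+1/q_i$, and (2) gives
$$\|\theta^t\|^2\le Y_t:=\sum_i\frac{A_i^t}{t/2+1/q_i}.$$
Thus Lemma 3 gives $e_t\le\Lambda(1+2Y_t)(9+8Y_t)/t$ on $\mathcal E$. For fixed $t$, the variable $Y_t$ is a sum of $t-1$ adapted terms in $[0,1]$ with conditional means at most $2/t$. By Lemma 1(b), $E[Y_t]\le2$ and $E[Y_t^2]\le6$. Therefore $E[e_t\mathbf 1_{\mathcal E}]\le157\Lambda/t$. Summing over $t$ completes the proof. □

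## 5 Lower Bounds

### 5.1 A Testing Construction

The construction in this subsection does not require Assumption 1. Its data are the following.

- A vector $\theta$ and points $z_i\in Z_i(\theta_i)$ for all $i$.
- A set $U$ of coordinates and, for $i\in U$, a number $\theta_i'$ and a point $z_i'\in Z_i(\theta_i')$ with $w_i=|z_i'-z_i|>0$.
- Positive numbers $a$, $a_i$, $\Delta_i$ with $|\theta_i'-\theta_i|\le\Delta_i\le a$ and $\sum_{i\in U}a_i^2\le a^2$.
- An integer $1\le\tau\le T$.

Put $t_i=\max\{a_i^{-2},\Delta_i^{-2}\}$ and $\pi_i=1/(2t_i\Delta_i^2)\le1/2$. Draw independent bits $v_i$, $i\in U$, with $P(v_i=1)=\pi_i$. Let $u_i=z_i+v_i(z_i'-z_i)$ on $U$ and $u_i=z_i$ elsewhere. Let $B$ be the smallest box containing all possible values of $u$.

Given the bits, draw independent variables $\zeta_i^t$ with mean $16\Delta_i(\pi_i-v_i)$. If $\Delta_i>a_i$, let $\zeta_i^t$ equal its mean. Otherwise $\pi_i=1/2$, and we let $\zeta_i^t$ take the values $\pm16a_i$. The first case hides a rare large signal, and the second hides a small signal in noise.

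Set $d_i^t=0$ outside $U$. For $i\in U$, set
$$d_i^t=\begin{cases}\mathrm{sgn}(z_i'-z_i)\,\zeta_i^t&(t\le\tau),\\ v_i(\theta_i'-\theta_i)&(t>\tau).\end{cases}$$
For $\varepsilon>0$, define the convex differentiable losses
$$f^t(x)=\langle\theta+d^t,x\rangle+51a\sqrt{\operatorname{dist}(x,B)^2+\varepsilon^2}.$$

Fix a $k$-method, extended arbitrarily to answers that no admissible sequence produces. Let $\nu_i$ be the expected number of times it reads coordinate $i$ in iterations $1,\dots,\tau-1$ against these random losses.

**Proposition 2.** *Suppose that $b>0$ and that, for every $\varepsilon>0$,*
$$\tau\sum_{i\in U}\frac{w_i}{\Delta_it_i}\Big(1-\frac{64\nu_i}{a_i^2t_i}\Big)\ge b.$$
*Then $E[R(T,u)]\ge b$ for some $(\|\theta\|+102a)$-admissible sequence and some $u\in B$.*

*Proof.* Let $\mathcal G$ be the event $\sum_iv_i\Delta_i^2\le9a^2$. We have $\sum_i\pi_i\Delta_i^2\le a^2/2$ and $\Delta_i\le a$. Markov's inequality therefore gives $P(\mathcal G^c\mid v_i)\le1/16$ for each $i$. On $\mathcal G$,
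$$\|d^t\|^2\le256\sum_i(a_i^2+v_i\Delta_i^2)\le(51a)^2,$$
so the losses have the stated gradient bound.

Let $h_i(z)=\theta_iz+r_i(z)$, and let $\bar x^t$ be the projection of $x^t$ onto $B$. Projection does not increase $h_i$, because $z_i$ minimizes $h_i$. Hence, on $\mathcal G$,
$$F^t(x^t)-F^t(u)\ge\sum_{i\in U}\{h_i(\bar x_i^t)-h_i(u_i)+d_i^t(\bar x_i^t-u_i)\}-51a\varepsilon.\tag{11}$$
For $t>\tau$, each summand is nonnegative, since $u_i$ minimizes $h_i(z)+d_i^tz$.

Fix $t\le\tau$ and $i\in U$, and write $\bar x_i^t=z_i+y(z_i'-z_i)$ with $y\in[0,1]$. Since $z_i'\in Z_i(\theta_i')$, we have $h_i(z_i')-h_i(z_i)\le\Delta_iw_i$. Given the bits, $\zeta_i^t$ is independent of $y$. So the $i$th summand of (11), multiplied by $\mathbf 1_{\mathcal G}$, has mean at least
$$\Delta_iw_i\big(16E[\Gamma\mathbf 1_{\mathcal G}]-\pi_i\big),\qquad\Gamma=(\pi_i-v_i)(y-v_i).\tag{12}$$
Let $E_0,E_1$ denote expectations given $v_i=0,1$. Since $0\le\Gamma\le|\pi_i-v_i|$,
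$$E[\Gamma]=\pi_i(1-\pi_i)(1+E_0y-E_1y),\qquad E[\Gamma\mathbf 1_{\mathcal G^c}]\le\pi_i(1-\pi_i)/8.\tag{13}$$

It remains to bound $E_1y-E_0y$. A read of coordinate $i$ before iteration $\tau$ reveals only the current $\zeta_i$, since the other terms of the derivative are known. The law of the run is unchanged if these reads receive successive entries of a list that is i.i.d. given $v_i$.

Put $\ell=\lfloor a_i^2/(8\Delta_i^2)\rfloor$. If $\Delta_i>a_i$, then $\ell=0$. Otherwise, with $\beta=\Delta_i/(2a_i)\le1/2$, the Kullback–Leibler divergence between the two laws of one entry is
$$\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2=\Delta_i^2/a_i^2.$$
In both cases, Pinsker's inequality bounds the total variation distance between the two laws of the first $\ell$ entries by $1/4$.

Let $\mathcal D$ be the event that $i$ is read more than $\ell$ times before iteration $t$. Let $y'=1$ on $\mathcal D$ and $y'=y$ otherwise. Then $y'$ is a function of the first $\ell$ entries and of variables independent of $v_i$ and the list. Hence
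$$E_1y\le E_1y'\le E_0y'+\tfrac14\le E_0y+\tfrac14+2P(\mathcal D).$$
By (13), $E[\Gamma\mathbf 1_{\mathcal G}]\ge\pi_i(5/16-2P(\mathcal D))$. Moreover, $P(\mathcal D)\le\nu_i/(\ell+1)\le8\nu_i/(a_i^2t_i)$. Thus (12) is at least
$$4\pi_i\Delta_iw_i\big(1-8P(\mathcal D)\big)\ge\frac{2w_i}{\Delta_it_i}\Big(1-\frac{64\nu_i}{a_i^2t_i}\Big).$$

Summing over $i$ and $t$ gives $E[R(T,u)\mathbf 1_{\mathcal G}]\ge2b-51a\varepsilon T$, which exceeds $b$ for small $\varepsilon$. Some realization of the losses and of $u$ in $\mathcal G$ therefore has the required expected regret. □

### 5.2 The $l_1$ Regularizer

Let $G=X=1$ and $0<\lambda\le1/2$, so that $s\ge4$. The losses can cancel the regularizer on about $s$ coordinates, which gives the term in $\sqrt T$.

**Lemma 4.** *Every $k$-method has worst-case expected regret*
$$\gtrsim\min\Big\{T,\sqrt{(1+\min\{s,n\}/k)T}\Big\}.$$
*Every nonadaptive $k$-method has worst-case expected regret $\gtrsim\min\{T,\sqrt{mT}\}$.*

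*Proof.* Take a set $U$ of size $d\le s/4$. Suppose that, against all losses, the expected total number of reads in $U$ is at most $d\nu$, where $\nu\ge1$. Let $\theta_i=\theta_i'=-\lambda$ on $U$ and $\theta_i=0$ elsewhere. Since $Z_i(-\lambda)=[0,\infty)$, we may apply Proposition 2 with
$$z=0,\quad z_i'=d^{-1/2},\quad a=\tfrac1{204},\quad a_i=ad^{-1/2},\quad\Delta_i=a_i/\sqrt{128\nu},\quad\tau=T.$$
The gradient bound is at most 1, the box $B$ lies in the unit ball, and $a_i^2t_i=128\nu$. We obtain regret at least $aT/(2\sqrt{128\nu})$.

For the first claim, take $d=\min\{n,\lfloor s/4\rfloor\}$ and $\nu=\max\{1,T\min\{1,k/d\}\}$. For a nonadaptive method, some fixed coordinate is read at most $T/m$ times in expectation. Let $U$ consist of that coordinate, and take $\nu=\max\{1,T/m\}$. □

The plateau has a different cause: the method must search for about $\sqrt s$ coordinates, one after another.

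**Lemma 5.** *If $s\le n$, every $k$-method has worst-case expected regret $\gtrsim\min\{T,\sqrt{mT},ms^{1/4}\}$.*

*Proof.* Put
$$\ell=\min\{T,\lceil m/8\rceil\},\qquad M=\min\{\lfloor1/(2\lambda)\rfloor,\lfloor T/\ell\rfloor\}\ge1,\qquad w=M^{-1/2}.$$
The function $\psi(z)=\frac12\big(w-z+\sqrt{(w-z)^2+w^2/16}\big)$ is convex, differentiable and 1-Lipschitz. It satisfies $\psi(z)\ge[w-z]_+$ and $\psi(w)=w/8$.

Draw $i_1,\dots,i_M$ independently and uniformly from $\{1,\dots,n\}$, and let $J$ be the set of their values. The sequence begins with $M$ stages of length $\ell$, with $f^t(x)=\psi(x_{i_j})$ in stage $j$. Afterwards $f^t(x)=-\lambda\sum_{i\in J}x_i$. All these losses are 1-admissible.

Let $u_i=w$ on $J$ and $u_i=0$ elsewhere, so $\|u\|\le1$. After the stages, $F^t\ge0=F^t(u)$. During them, $F^t\ge0$ and $F^t(u)\le w/8+\lambda Mw\le5w/8$.

Fix an iteration $t$ in stage $j$, and condition on $i_1,\dots,i_{j-1}$ and the method's random numbers. Suppose all earlier answers in this stage were zero. Let $y$ be the point the method would then choose at iteration $t$, and let $P$ be the set of coordinates it would have read earlier in the stage. Then $|P|\le k(\ell-1)\le n/8$, and $x^t=y$ whenever $i_j\notin P$. Hence the conditional mean of $F^t(x^t)$ is at least
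$$\frac1n\sum_{i\notin P}(w-|y_i|+\lambda|y|_1)\ge\frac78w+\Big(\frac78\lambda-\frac1n\Big)|y|_1\ge\frac78w,$$
because $\lambda\ge n^{-1/2}\ge2/n$.

The expected regret is thus at least $M\ell w/4=\ell\sqrt M/4$, and some realization of the indices attains this. If $\ell=T$, the bound is $T/4$. Otherwise $\ell\ge m/8$, and $\ell\sqrt M\ge\frac1{16}\min\{ms^{1/4},\sqrt{mT}\}$. □

**Theorem 3.** *Let $r_i(z)=\lambda|z|$ with $0<\lambda\le G/2$, and let $s=G^2/\lambda^2$ and $m=n/k$. For all $T\ge1$ and $1\le k\le n$,*
$$\inf_{k\text{-methods}}\ \sup_{\substack{G\text{-admissible }(f^t)\\ \|u\|\le X}}E[R(T,u)]\ \asymp\ GX\min\Big\{T,\ \sqrt{mT},\ \sqrt{(1+s/k)T}+ms^{1/4}\Big\}.$$
*If the infimum is restricted to nonadaptive methods, it is $\gtrsim GX\min\{T,\sqrt{mT}\}$.*

*Proof.* The right side has the order of $GX\min\{T,\sqrt Q\}$. For $T\ge m$, the upper bound is Theorem 1. For $T<m$, the minimum equals $T$, and $x^t=0$ has regret at most $GXT$.

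For $s>n$, the lower bound is Lemma 4. For $s\le n$, take the larger of the bounds in Lemmas 4 and 5. The last claim is part of Lemma 4. □

Consequently, for large $T$, the method of [S] loses a factor of order at least $\sqrt{n/(k+s)}$. This holds for every choice of stepsizes, fixed probabilities and possibly overlapping blocks of size at most $k$.

### 5.3 General Separable Regularizers

Let $V(T,G)$ be the minimax expected regret of 1-methods on $G$-admissible sequences, measured against a minimizer of (1).

**Theorem 4.** *Under Assumption 1, there are absolute constants $c_1,c_2>0$ such that*
$$\frac{c_1}{\ln T}\,\Lambda(T,G/205)\le V(T,G)\le c_2\,\Lambda(T,G)\ln T.$$

*Proof.* The upper bound is Theorem 2. By rescaling, it remains to prove $V(T,205)\gtrsim\Lambda/\ln T$ when $\Lambda=\Lambda(T,1)>0$.

The largest distance from any point of a set to its other points is at least half the diameter. So (6) lets us choose $\|\theta\|\le1$, $\Delta_i\in[T^{-1/2},2]$, $z_i\in Z_i(\theta_i)$ and $z_i'\in Z_i(\theta_i')$, with $|\theta_i'-\theta_i|\le\Delta_i$, such that the numbers $\alpha_i=|z_i'-z_i|/\Delta_i$ sum to at least $\Lambda/4$. Put
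$$J=\lfloor\log_2T\rfloor+1,\qquad\rho=\max\Big\{\max_i\alpha_i,\ \frac{\sum_i\alpha_i}{J+1}\Big\},\qquad a_i^2=\alpha_i/\rho\le1.$$

We claim that there are a set $U$ and a number $t^*\in[1,T]$ with
$$1\le\sum_{i\in U}a_i^2\le2,\qquad t^*\le t_i<2t^*\quad(i\in U),$$
where $t_i=\max\{a_i^{-2},\Delta_i^{-2}\}$. If some $a_i=1$, take $U=\{i\}$. Otherwise $\sum_ia_i^2=J+1$, and the coordinates with $a_i^2<1/n$ contribute at most 1 to this sum. The others have $t_i\in[1,T]$ and fall into $J$ dyadic classes. One class contributes at least 1, and a minimal subset of it with this property serves as $U$.

Apply Proposition 2 with $a=2$ and $\tau=\lceil t^*/256\rceil$. The gradient bound is at most 205, and $\sum_i\nu_i\le\tau-1\le t^*/256$. The sum in that proposition equals
$$\tau\rho\sum_{i\in U}\Big(\frac{a_i^2}{t_i}-\frac{64\nu_i}{t_i^2}\Big)\ge\tau\rho\Big(\frac1{2t^*}-\frac1{4t^*}\Big)\ge\frac\rho{1024}\ge\frac{\Lambda}{4096(J+1)}.\qquad\square$$

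We evaluate this for the regularizers used in [S].

**Corollary 1.** *Let $T\ge\max\{n,2\}$. Within a factor $O(\ln T)$ in each direction, $V(T,G)$ equals:*

1. *$nbG\sqrt T$, if each $r_i$ is the indicator function of $[-b,b]$;*
2. *$nG^2/\mu$, if $r_i(z)=\mu z^2/2$;*
3. *$bG(s\sqrt T+n\sqrt s)$, if $r_i(z)=\lambda|z|$ on the domain $[-b,b]$ and $205^2\le s\le n$.*

*Proof.* In the first two cases, $\kappa_i$ is largest at 0, where it equals $2b\sqrt T/G$ and $2/\mu$, respectively. In the third case,
$$\kappa_i(\theta)\asymp\frac b{\max\{G/\sqrt T,\ ||\theta|-\lambda|\}}.$$
At most $4s$ components of a vector of norm at most $G$ have absolute value at least $\lambda/2$. Thus $\Lambda=O(bG(s\sqrt T+n\sqrt s))$. A vector with $\lfloor s\rfloor$ components equal to $\lambda$ attains the order of the first term, and the zero vector attains that of the second. In all three cases, replacing $G$ by $G/205$ changes $\Lambda$ by a constant factor, so Theorem 4 applies. □

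## 6 Conclusion

We determined how far the regret bound of [S] can be improved for the $l_1$ regularizer with $\lambda\le G/2$. Adaptive sampling replaces the dimension $n$ in the leading term by $\min\{n,\,k+G^2/\lambda^2\}$, after a search cost that we also determined up to constants. Nonadaptive sampling cannot do so. For other separable regularizers, the quantity (6) shows that a box or an $l_2$ term alone leaves the dependence on $n$ in place.

All results concern expected regret against losses fixed in advance, with a known horizon. We leave open high-probability versions, the extension of Theorem 4 to $k>1$, and its logarithmic gaps.
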